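\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\axiom}[2]{\begin{list}{}{\setlength{\leftmargin}{11pt}}\item[]{\it #1.} #2\end{list}}

\title{Quantized Critical Exponents in the\\ Hierarchical Clustering of Asymmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axioms of value and transformation confine a hierarchical clustering method for asymmetric networks between reciprocal and nonreciprocal clustering, but they leave infinitely many methods in between. We show that the position of a method in this range is governed by an integer $k$, the length of the longest directed loop that it turns into a cluster. For every admissible method with finite $k$, the least number of links that makes $m$ nodes into one cluster is exactly $m-1+\lceil (m-1)/(k-1)\rceil$. We then consider admissible methods that are also excisive, scale preserving, stable, and local, a class that includes all those represented by finitely many motifs. On $n$ nodes with independent exponential dissimilarities, the dendrogram of any such method converges after multiplication by $n^{1-1/k}$, and a unique giant cluster appears at a sharp threshold. The possible critical exponents are therefore $1/2, 2/3, 3/4,\dots$ and no others. None of the four additional axioms can be dropped.
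\end{abstract}

\section{Introduction}\label{sec_intro}

An axiomatic theory of clustering should say what all methods obeying its axioms have in common and how they can differ. For symmetric dissimilarities the answer is short. Following the impossibility theorem of \citet{K02}, \citet{CM10} proved that natural axioms for hierarchical methods leave only single linkage. For asymmetric dissimilarities, \citet{CMRSa} introduced the axioms of value and transformation and called the methods that satisfy them \emph{admissible}. They proved that every admissible method lies between reciprocal clustering, which merges nodes along loops of two links, and nonreciprocal clustering, which merges nodes along loops of any length.

Later work has shown that the range between these extremes is large. It contains semi-reciprocal methods, grafts, and convex combinations \citep{CMRSb}. It also contains methods represented by arbitrary families of strongly connected motifs \citep{CMRSc,MP20}, and these remain plentiful under the robustness requirements of \citet{CMS21}. These results construct methods and describe them by generators. They do not say how many essentially different behaviors there are. In particular, they do not say how much evidence a method needs before it declares a cluster, or how well it resists chaining through accidental links.

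Resistance to chaining can be measured by applying a method to pure noise. Give $n$ nodes independent exponential dissimilarities. Reciprocal clustering forms a giant cluster at resolutions of order $n^{-1/2}$, since reciprocated links form an Erd\H{o}s--R\'enyi graph. Nonreciprocal clustering does so at order $n^{-1}$ \citep{Karp90}. A motif with $v$ nodes and $e$ links has about $n^{v-1}\delta^e$ copies through each node at resolution $\delta$, which suggests a threshold $n^{-(v-1)/e}$. One would thus expect to obtain every rational exponent in $[1/2,1)$ by choosing the motif. This expectation is wrong. Our two main results can be summarized as follows.

\axiom{Quantized cost}{For every admissible method, a bouquet of directed loops is a cheapest way of making $m$ nodes into one cluster. The asymptotic number of links needed per node is one of $2, 3/2, 4/3,\dots$, or $1$.}

\axiom{Quantized exponents}{For every robust and local admissible method there is an integer $k\ge2$ such that the dendrogram of noise has a nondegenerate limit on the scale $n^{-(1-1/k)}$. Every $k$ occurs.}

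\noindent For example, no finite family of motifs, whatever their shapes and weights, represents an admissible method with an exponent strictly between $1/2$ and $2/3$. The reason is that the Axiom of Transformation forces a method to cluster every image of its motifs, and a strongly connected motif can always be collapsed onto a loop that is at least as sparse.

We prove this collapsing statement with a polynomial that vanishes at all but one point of a grid. The device is due to \citet{AF93}. Graph polynomials \citep{AT92} have been used in a similar way for unique colorability by \citet{AMS06} and \citet{KM20}. Deciding whether a digraph can be collapsed onto a given loop of length at least three is NP-complete \citep{LMP17}. On the probabilistic side, the closest work concerns the percolation of particular motifs, mainly cliques, matched injectively \citep{DPV05,P07,BR09}. \citet{ChM17} study the convergence of clustering methods on samples from a fixed directed network, which is a different limit from ours. Our proofs use the extension and closure arguments of \citet{SS88} and \citet{S90}, and sprinkling as in \citet{AKS82}. We know of no earlier result that determines the thresholds of an axiomatically defined class of methods for asymmetric networks.

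Section~\ref{sec_prelim} fixes notation and Section~\ref{sec_axioms} states the additional axioms. Section~\ref{sec_cost} computes the cost of a cluster for all admissible methods (Theorem~\ref{thm_cost}). Section~\ref{sec_random} contains the limit theorem for random networks (Theorem~\ref{thm_main}). Section~\ref{sec_alt} shows that the exponents cease to be quantized when any one of the additional axioms is removed, and Section~\ref{sec_concl} concludes. The longer proofs are collected in the Appendix (Section~\ref{sec_app}).

\section{Preliminaries}\label{sec_prelim}

A \emph{network} $N=(X,A)$ consists of a finite nonempty set $X$ and a function $A:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A \emph{method} $\HH$ assigns to each network an ultrametric $u$ on its node set. The \emph{clusters} at resolution $\delta$ are the classes of the relation $u(x,x')\le\delta$. The \emph{height}
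\[
 h(N):=\max_{x,x'}u(x,x')
\]
is the resolution at which all of $N$ becomes one cluster. We identify $Y\subseteq X$ with the network obtained by restricting $A$ to $Y$. Thus $h(Y)$ is computed by applying $\HH$ to $Y$ alone.

A map $\phi:(X,A)\to(X',A')$ is \emph{dissimilarity reducing} if $A'(\phi(x),\phi(y))\le A(x,y)$ for all $x,y$. A method is \emph{admissible} if it satisfies the two axioms of \citet{CMRSa}.

\axiom{(A1) Axiom of Value}{A two-node network with dissimilarities $\alpha$ and $\beta$ has height $\max(\alpha,\beta)$.}

\axiom{(A2) Axiom of Transformation}{If $\phi:N\to N'$ is dissimilarity reducing, the outputs satisfy $u'(\phi(x),\phi(y))\le u(x,y)$ for all $x,y$.}

\noindent We use three consequences of (A2) without further comment. The method commutes with relabeling of nodes. If $\phi:N\to N'$ is dissimilarity reducing and $h(N)\le\delta$, then the image of $\phi$ lies in one cluster at resolution $\delta$. If $\phi$ is also surjective, then $h(N')\le h(N)$.

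The \emph{components} of a family of subsets of $X$ are the classes of the smallest equivalence relation on $X$ under which each member of the family lies in one class.

\subsection{Digraphs as networks}

A \emph{digraph} is a finite node set with a set of \emph{links}, which are ordered pairs of distinct nodes. For $j\ge2$, the \emph{$j$-loop} $C_j$ has node set $\mathbb{Z}/j\mathbb{Z}$ and links $(i,i+1)$. A \emph{graph map} $f:G\to G'$ is a map of nodes such that, for every link $(x,y)$ of $G$, either $f(x)=f(y)$ or $(f(x),f(y))$ is a link of $G'$. Contracting a link gives a graph map from $C_{j+1}$ onto $C_j$. Moreover,
\begin{equation}\label{eq_onto}
 \text{a nonconstant graph map from a strongly connected digraph to $C_j$ is onto.}
\end{equation}
Indeed, a closed walk through two nodes with different images is sent to a closed walk of positive length in $C_j$.

For $0<\alpha\le\beta$, the network $G(\alpha,\beta)$ has dissimilarity $\alpha$ on the links of $G$ and $\beta$ on the other pairs of distinct nodes. A graph map $G\to G'$ is dissimilarity reducing from $G(\alpha,\beta)$ to $G'(\alpha,\beta)$. In the other direction, $G_\delta(N)$ is the digraph whose links are the pairs of distinct nodes with $A(x,y)\le\delta$.

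The reciprocal clusters at resolution $\delta$ are the components of the $2$-loops of $G_\delta(N)$. The nonreciprocal clusters are the strong components of $G_\delta(N)$. Denote the two ultrametrics by $u^{\rm R}$ and $u^{\rm NR}$.

\begin{theorem}[{\citealp[Theorem 4]{CMRSa}}]\label{thm_sandwich}
Every admissible method satisfies $u^{\rm NR}\le u\le u^{\rm R}$ on every network. In particular, if $h(N)\le\delta$, then $G_\delta(N)$ is strongly connected.
\end{theorem}

\section{Axioms of robustness and locality}\label{sec_axioms}

\citet{CMS21} propose three properties as requirements for a method to be of practical use. We need them in the following form.

\axiom{(A3) Excisiveness}{Every cluster $Y$ at resolution $\delta$ satisfies $h(Y)\le\delta$.}

\axiom{(A4) Scale Preservation}{Multiplying all dissimilarities by $c>0$ multiplies the output by $c$.}

\axiom{(A5) Stability}{There is a constant $L$ such that $|h(X,A)-h(X,A')|\le L\|A-A'\|_\infty$ for any two networks on the same node set.}

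\noindent Axiom (A3) says that a cluster stays together when the rest of the network is deleted. Axiom (A5) retains from Lipschitz stability in the Gromov--Hausdorff sense only its consequence for heights. We call an admissible method \emph{robust} if it satisfies (A3)--(A5). The last axiom says that clusters are assembled from pieces of evidence of bounded size.

\axiom{(A6) Locality}{There is an integer $s$ with the following property. Whenever $u(x,x')\le\delta$, there are nodes $x=x_0,\dots,x_l=x'$ such that each pair $x_{i-1},x_i$ is clustered at resolution $\delta$ in some subnetwork with at most $s$ nodes.}

\noindent Locality does not bound the size of clusters. Reciprocal clustering is local with $s=2$.

To construct examples, call a function $\lambda$ from networks with at least two nodes to $(0,\infty]$ a \emph{gauge} if it equals $\max(\alpha,\beta)$ on two-node networks and does not increase under surjective dissimilarity-reducing maps. Let $\HH^\lambda$ be the method whose clusters at resolution $\delta$ are the components of $\{Y\subseteq X:|Y|\ge2,\ \lambda(Y)\le\delta\}$. This is a variant of the representable methods of \citet{CMRSc}.

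\begin{proposition}\label{prop_gauge}
For every gauge $\lambda$, the method $\HH^\lambda$ satisfies (A1)--(A3). It satisfies (A4) if $\lambda$ is homogeneous of degree one, (A5) if $\lambda(X,A')\le\lambda(X,A)+L\|A-A'\|_\infty$ always holds, and (A6) if $\lambda=\infty$ on networks with more than $s$ nodes.
\end{proposition}
\begin{proof}
For $x\ne x'$, the value $u(x,x')$ is the minimum of $\max_i\lambda(Y_i)$ over sequences of consecutively overlapping sets leading from $x$ to $x'$. It is positive and finite, and it defines an ultrametric. This formula gives (A1) and the statements about (A4)--(A6). A dissimilarity-reducing map sends a set with $\lambda\le\delta$ to a single node or to another such set, which gives (A2). The sets that connect a cluster lie inside it, which gives (A3).
\end{proof}

Write $\ell(Y)$ for the height of $Y$ under nonreciprocal clustering. The \emph{$k$-loop method} has gauge $\ell(Y)$ for $|Y|\le k$ and $\infty$ otherwise. Its clusters are the components of the loops with at most $k$ links, and it satisfies (A1)--(A6).

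More generally, fix finitely many motifs, that is, digraphs with positive weights on their links. Let $\lambda(Y)$ be the least $c$ such that some motif, with its weights multiplied by $c$, maps onto $Y$ without increasing the weight of any link. By Proposition~\ref{prop_gauge}, every admissible method represented in this way satisfies (A1)--(A6).

\section{The cost of influence}\label{sec_cost}

By Theorem~\ref{thm_sandwich}, a network can be a single cluster only if its nodes can all reach one another. We now count the links that a given method requires.

\begin{definition}
For an integer $k\ge2$, a digraph is \emph{$k$-cohesive} if every graph map from it to $C_{k+1}$ is constant.
\end{definition}

Adding links preserves cohesion. So does taking the union of two $k$-cohesive digraphs with a common node. The following bound is the source of all the quantization in this paper.

\begin{theorem}\label{thm_cohesive}
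Let $G$ be a $k$-cohesive digraph and let $S$ be a nonempty set of its nodes. If $v$ nodes lie outside $S$, then at least $kv/(k-1)$ links have an end outside $S$.
\end{theorem}
\begin{proof}
Assume $v\ge1$. Let $F$ be the set of links with an end outside $S$, and let $\zeta=e^{2\pi i/(k+1)}$. Put $z_x=1$ for $x\in S$, and take a variable $z_x$ for each $x\notin S$. The polynomial
\[
 P(z):=\prod_{(x,y)\in F}\ \prod_{j=2}^{k}\big(z_y-\zeta^jz_x\big)
\]
has degree at most $(k-1)|F|$. Let $f$ be a map from the nodes to $\mathbb{Z}/(k+1)\mathbb{Z}$ that vanishes on $S$. At the point $z_x=\zeta^{f(x)}$, the value of $P$ is nonzero exactly when $f(y)-f(x)\in\{0,1\}$ on every link, that is, when $f$ is a graph map to $C_{k+1}$. By cohesion, this happens only for $f=0$. Summing over all $v$-tuples of $(k+1)$-th roots of unity therefore gives
\[
 \sum_z P(z)\prod_{x\notin S}z_x=P(1,\dots,1)\ne0 .
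\]
A monomial $\prod z_x^{d_x}$ of $P$ contributes zero to this sum unless $k+1$ divides $d_x+1$ for every $x\notin S$. Hence $P$ has a monomial with all $d_x\ge k$, and $(k-1)|F|\ge kv$.
\end{proof}

When $k+1$ is a prime power, the bound also follows from the zero-sum theorem of \citet{O69}. Working with complex roots of unity removes that restriction.

Fix an admissible method and numbers $0<\alpha\le\delta<\beta$. For $m\ge2$, define the \emph{cost} $c(m)$ as the least number of links in a digraph $G$ with $m$ nodes such that $h(G(\alpha,\beta))\le\delta$. The restriction to two values loses nothing. A network whose positive dissimilarities are at least $\alpha$ maps onto $G(\alpha,\beta)$, where $G$ consists of its pairs of distinct nodes with dissimilarity below $\beta$. If its height is at most $\delta$, it therefore has at least $c(m)$ such pairs.

\begin{theorem}\label{thm_cost}
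Let $\HH$ be any admissible method, let $0<\alpha\le\delta<\beta$, and put $k:=\sup\{j:h(C_j(\alpha,\beta))\le\delta\}\in\{2,3,\dots,\infty\}$. For every $m\ge2$,
\begin{equation}\label{eq_cost}
 c(m)=m-1+\left\lceil\frac{m-1}{k-1}\right\rceil\ \text{ if }k<\infty,\qquad c(m)=m\ \text{ if }k=\infty .
\end{equation}
\end{theorem}
\begin{proof}
By (A1) we have $k\ge2$. Longer loops map onto shorter ones, so $h(C_j(\alpha,\beta))\le\delta$ for all finite $j\le k$. Suppose that $G$ has $m$ nodes and $h(G(\alpha,\beta))\le\delta$. By Theorem~\ref{thm_sandwich}, $G$ is strongly connected and so has at least $m$ links. If $k=\infty$, then $C_m$ attains this bound.

Let $k<\infty$. A nonconstant graph map $G\to C_{k+1}$ would be onto by \eqref{eq_onto}, and would give $h(C_{k+1}(\alpha,\beta))\le\delta$. Hence $G$ is $k$-cohesive. Theorem~\ref{thm_cohesive} with $|S|=1$ shows that $G$ has at least $\lceil k(m-1)/(k-1)\rceil$ links, which is the value in \eqref{eq_cost}. To attain it, set one node aside and divide the others into $\lceil(m-1)/(k-1)\rceil$ nonempty groups of at most $k-1$ nodes. Make each group into a loop together with the node set aside. Each loop lies in one cluster, and the loops share a node.
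\end{proof}

Theorem~\ref{thm_cost} uses only (A1) and (A2). A method that declines to cluster the single network $C_{k+1}(\alpha,\beta)$ must also decline every network that is sparser than a bouquet of $k$-loops.

\subsection{The loop order of a robust method}

For robust methods we can attach an integer to the method itself, without choosing $\alpha$, $\beta$, or $\delta$.

\begin{definition}
Put $\gamma_j:=\sup_{\beta\ge1}h(C_j(1,\beta))$. The \emph{loop order} of a robust method is $k:=\sup\{j:\gamma_j<\infty\}$.
\end{definition}

We have $1=\gamma_2\le\gamma_3\le\cdots$, so $k\ge2$. The $k$-loop method has loop order $k$, and nonreciprocal clustering has infinite loop order.

Methods of equal loop order can give very different outputs. Consider the motif $G$ obtained from $C_3$ by adding the reverse of one link, with unit weights. It is $2$-cohesive, so the method it represents has loop order $2$. That method gives $G(1,\beta)$ height $1$, while reciprocal clustering gives it height $\beta$.

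To control the effect of large dissimilarities, let $h_b(Y)\in[0,\infty]$ be the supremum of $h(Y,A')$ over all dissimilarity functions $A'$ that agree with $A$ on the links of $G_b(Y)$. Then $h(Y)\le h_b(Y)$, and $h_b(Y)$ depends only on $G_b(Y)$ and the dissimilarities of its links.

\begin{proposition}\label{prop_order}
Let $\HH$ be a robust method of loop order $k$.
\begin{enumerate}
\item[(i)] For finite $j\le k$, every $j$-loop of $G_\alpha(N)$ lies in one cluster at resolution $\gamma_j\alpha$.
\item[(ii)] For every integer $m$ and every $\varepsilon>0$ there is $K$ such that $|Y|\le m$ and $h(Y)\le\delta$ imply $h_{K\delta}(Y)\le(1+\varepsilon)\delta$.
\item[(iii)] If $k<\infty$ and $h_b(Y)<\infty$, then $G_b(Y)$ is $k$-cohesive.
\item[(iv)] Suppose that $\HH$ satisfies (A6), and call $Y\subseteq X$ a \emph{$\delta$-cell} if $2\le|Y|\le s$ and $h(Y)\le\delta$. Then the clusters at resolution $\delta$ are the components of the $\delta$-cells, and $k\le s$.
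\end{enumerate}
\end{proposition}

\section{Critical resolutions}\label{sec_random}

Let $N_n$ be the network on $\{1,\dots,n\}$ whose dissimilarities $A(x,y)$, $x\ne y$, are independent exponential variables of mean one. Write $u_n$ for the output of $\HH$ on $N_n$. We say that $\HH$ has \emph{critical exponent} $a$ if
\[
 -\frac{\log u_n(1,2)}{\log n}\longrightarrow a\quad\text{in probability.}
\]
A smaller exponent means that the method withstands more noise before it merges unrelated nodes. The following is our main result.

\begin{theorem}\label{thm_main}
Let $\HH$ satisfy (A1)--(A6), let $k$ be its loop order, and put $\delta_n:=n^{-(1-1/k)}$. There is a probability distribution function $\theta$ on $(0,\infty)$, vanishing near $0$, with the following properties.
\begin{enumerate}
\item[(a)] Let $t$ be a continuity point of $\theta$, and let $L_1\ge L_2$ be the sizes of the two largest clusters of $N_n$ at resolution $t\delta_n$. Then $L_1/n\to\theta(t)$ and $L_2/n\to0$ in probability.
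\item[(b)] Let $T_1,T_2,\dots$ be independent with distribution function $\theta$. For every fixed $r$,
\[
 \big(n^{1-1/k}\,u_n(i,j)\big)_{1\le i<j\le r}\longrightarrow\big(\max(T_i,T_j)\big)_{1\le i<j\le r}\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

Part (a) gives a sharp threshold at $t_c:=\inf\{t:\theta(t)>0\}\in(0,\infty)$. For $t<t_c$ all clusters have sublinear size, and for $t>t_c$ there is a giant cluster. Part (b) says that typical nodes join this cluster at independent resolutions. The function $\theta$ depends on the method, but the scale depends only on $k$. Applying (b) to all methods, and in particular to the $k$-loop methods, gives the complete list of exponents.

\begin{corollary}\label{cor_exponents}
Every method satisfying (A1)--(A6) has a critical exponent. The set of these exponents is exactly
\[
 \Big\{1-\frac1k:\ k=2,3,\dots\Big\}=\Big\{\frac12,\frac23,\frac34,\dots\Big\}.
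\]
\end{corollary}

The exponential law is a convenience. Suppose that the dissimilarities $B$ are independent, positive, and identically distributed, with $\PP(B\le x)/x\to1$ as $x\to0$. Quantile coupling gives $B=g(A)$ with $g$ nondecreasing and $g(x)/x\to1$. By Proposition~\ref{prop_order}(ii), for each $\varepsilon>0$ and all small $\delta$, a $\delta$-cell of either network is a $(1+\varepsilon)^2\delta$-cell of the other. Hence Theorem~\ref{thm_main} holds for $B$ with the same $\theta$.

\subsection{Small clusters without locality}

Without (A6), a method may wait for a large dense subnetwork and merge it all at once. We show in Section~\ref{sec_alt} that this can happen at any exponent. Clusters of bounded size, however, remain tied to the quantized scales.

\begin{theorem}\label{thm_small}
Let $\HH$ be a robust method of loop order $k$. Suppose that there are an integer $m$ and resolutions $\delta'_n$ such that, with probability bounded away from zero, the cluster of node $1$ in $N_n$ at resolution $\delta'_n$ has between $2$ and $m$ nodes. Then $k<\infty$ and $\delta'_n=\Theta(n^{-(1-1/k)})$.
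\end{theorem}

\section{Alternative axiomatic constructions}\label{sec_alt}

We now remove the axioms (A3)--(A6) one at a time. Write $d(Y)$ for the largest dissimilarity in $Y$.

\axiom{Without excisiveness}{At resolution $\delta$, merge $x$ and $y$ whenever there are nodes $z,z'$, not necessarily distinct from each other or from $x,y$, such that
\begin{equation}\label{eq_twins}
 \max\big(A(x,z),A(y,z),A(z,z'),A(z',x),A(z',y)\big)\le\delta ,
\end{equation}
and take the transitive closure.}

\axiom{Without scale preservation}{Fix $q>3$. Use the gauge $\max\big(\ell(Y),\min(d(Y),d(Y)^q)\big)$ for $|Y|\le3$ and $\infty$ otherwise.}

\axiom{Without stability}{Fix $0<w<1/4$. Use the gauge $\ell(Y)^{1-w}d(Y)^w$ for $|Y|\le3$ and $\infty$ otherwise.}

\axiom{Without locality}{Fix $1/2<a<1$ and an integer $r$ with $(2a-1)(r-1)>1$. Call a digraph \emph{thin} if it has no $2$-loop and, for every $m$, each set of $m$ nodes spans at most $6r^2m^{2-a}$ links. Let the gauge of $Y$ be the least $\delta$ such that every graph map from $G_\delta(Y)$ to a thin digraph is constant.}

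\begin{theorem}\label{thm_alt}
Each of these four methods is admissible and satisfies the other three of (A3)--(A6). Their critical exponents are, respectively,
\[
 \frac35,\qquad\frac{2q}{3(q+1)},\qquad\frac{2(1-w)}3,\qquad a .
\]
\end{theorem}

The first exponent lies in the interval $(1/2,2/3)$, which Corollary~\ref{cor_exponents} forbids. The second and third families each fill that interval, and the fourth fills $(1/2,1)$. Thus each of (A3)--(A6) is needed for the corollary.

\section{Conclusions}\label{sec_concl}

We have shown that the range between reciprocal and nonreciprocal clustering is divided into discrete levels, indexed by the length of a loop. Under the axioms of value and transformation alone, this length determines the exact number of links needed to make a network into one cluster. For robust local methods it also determines the scale on which the dendrogram of a random network converges. The loop methods therefore already realize every critical exponent available in this class, and more elaborate motifs can change the threshold only by a constant factor. We have not determined which functions $\theta$ arise for a given loop order, nor which exponents are attained by local methods that are not excisive.

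\section{Appendix: Proofs}\label{sec_app}

\begin{proof}[Proof of Proposition~\ref{prop_order}]
(i) For $\beta$ large, the inclusion of the loop is dissimilarity reducing from $C_j(\alpha,\beta)$ to $N$. By (A4), $h(C_j(\alpha,\beta))\le\gamma_j\alpha$.

(ii) By (A4), assume $\delta=1$. If no $K$ works, then for infinitely many integers $j$ there are dissimilarity functions $A_j,A'_j$ on one fixed node set such that $h(A_j)\le1$, $h(A'_j)>1+\varepsilon$, and $A'_j=A_j$ wherever $A_j\le j$. Pass to a subsequence along which each entry of $A_j$ converges in $[0,\infty]$, and choose $\eta>0$ with $L\eta\le\varepsilon$.

Fix $j$ so large that, on the entries with finite limit, $A_j\le j$ and $A_j\le A_i+\eta$ for all $i\ge j$ in the subsequence. Then choose $i\ge j$ so large that $A_i\ge A'_j$ on the entries with infinite limit. Now $A'_j\le A_i+\eta$, where $\eta$ is added off the diagonal. By (A2) and (A5),
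\[
 h(A'_j)\le h(A_i+\eta)\le1+L\eta\le1+\varepsilon ,
\]
a contradiction.

(iii) Assume $|Y|\ge2$, and let $\alpha$ be the smallest positive dissimilarity of $Y$. For $\beta>\max(\alpha,b,h_b(Y))$, obtain $Y_\beta$ by replacing every dissimilarity above $b$ with $\beta$. Then $h(Y_\beta)\le h_b(Y)<\beta$, so $G_b(Y)$ is strongly connected by Theorem~\ref{thm_sandwich}. By \eqref{eq_onto}, a nonconstant graph map $G_b(Y)\to C_{k+1}$ would be a surjective dissimilarity-reducing map $Y_\beta\to C_{k+1}(\alpha,\beta)$. This would give $h(C_{k+1}(1,\beta/\alpha))\le h_b(Y)/\alpha$ for all large $\beta$, contradicting $\gamma_{k+1}=\infty$.

(iv) Each $\delta$-cell lies in a cluster by (A2). Conversely, suppose that two distinct nodes are clustered at resolution $\delta$ in a subnetwork with at most $s$ nodes. By (A3), their cluster in that subnetwork is a $\delta$-cell. Together with (A6), this proves the first statement.

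If $j>s$, no set of between $2$ and $s$ nodes induces a strongly connected subdigraph of $C_j$. By Theorem~\ref{thm_sandwich}, $C_j(1,\beta)$ has no $\delta$-cells for $\delta<\beta$. Its height is thus at least $\beta$, and $\gamma_j=\infty$.
\end{proof}

\medskip
In the remaining proofs, ``whp'' means with probability tending to one. We write $D(n,p)$ for the digraph on $\{1,\dots,n\}$ whose links are present independently with probability $p$. The clusters of a robust method are the maximal sets of height at most $\delta$, and heights are continuous, so all events considered are measurable.

We use two standard inequalities. The inequality of \citet{H60} says that, for independent real variables, an increasing event and a decreasing event are nonpositively correlated. For Janson's inequality \citep[Ch.~8]{AS16}, let $F_i$ be sets of potential links of $D(n,p)$. Put $\mu=\sum_ip^{|F_i|}$, and let $\Delta$ be the sum of $p^{|F_i\cup F_j|}$ over $i\ne j$ with $F_i\cap F_j\neq\emptyset$. Then
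\begin{equation}\label{eq_janson}
 \prod_i\big(1-p^{|F_i|}\big)\le\PP(\text{no $F_i$ is present})\le e^{-\mu+\Delta}.
\end{equation}
The next lemma produces all our giant clusters.

\begin{lemma}\label{lem_join}
Let $\Gamma$ be a digraph with $v$ nodes, $f$ links, no isolated nodes, and two distinct marked nodes. Put $a=(v-1)/f$. Assume that every subdigraph with $v'$ nodes and $1\le f'<f$ links satisfies $v'-1>af'$. Fix $c,\eta>0$ and let $p\ge cn^{-a}$.

Let $\mathcal{B}$ be a given family of disjoint subsets of $\{1,\dots,n\}$ with union $V$. Merge two members whenever they contain the two marked nodes of a copy of $\Gamma$ in $D(n,p)$. With probability at least
\[
 1-2^{|\mathcal{B}|}\exp\big(-(\eta^2c^f/v!-o(1))\,n\big),
\]
some merged class has at least $|V|-3\eta n$ nodes. In particular, if $pn^a\to\infty$ and $\mathcal{B}$ consists of all singletons, the fraction of nodes in the largest class tends to one in probability.
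\end{lemma}
\begin{proof}
By monotonicity, take $p=cn^{-a}$. Fix disjoint sets $U,W$ with at least $\eta n$ nodes each. Consider the link sets of the potential copies of $\Gamma$ with one mark in $U$ and the other in $W$. There are at least $(\eta^2/v!-o(1))n^v$ of them, so $\mu\ge(\eta^2c^f/v!-o(1))n$. The pairs of distinct copies that share exactly $f'$ links, spanning $v'$ nodes, contribute
\[
 O(n^{2v-v'}p^{2f-f'})=O(n^{2-v'+af'})=o(n)
\]
to $\Delta$. Apply \eqref{eq_janson} and take a union bound over the divisions of $\mathcal{B}$ into two groups. With the stated probability, the merged classes cannot be divided into two groups that each have at least $\eta n$ nodes.

Suppose this holds. If some class has at least $\eta n$ nodes, then it has more than $|V|-\eta n$. Otherwise $|V|<3\eta n$, since for larger $V$ we could collect classes until their total size lies in $[\eta n,2\eta n)$. For the last statement, choose $c$ with $\eta^2c^f/v!>\log2$.
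\end{proof}

Lemma~\ref{lem_join} applies to $C_j$ with $a=1-1/j$, because a proper subdigraph of a loop has $v'\ge f'+1$.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_order}(iv), $k$ is finite. Put $\sigma:=k/(k-1)$, so that $n\delta_n^\sigma=1$. By parts (ii) and (iii) of the same proposition, there is $K_0$ such that
\begin{equation}\label{eq_cells}
 G_{K_0\delta}(Y)\text{ is $k$-cohesive for every $\delta$-cell }Y .
\end{equation}
For $M\ge2$, let $Z_M(t)$ be the number of nodes whose cluster at resolution $t\delta_n$ has at least $M$ nodes, and put $F_{n,M}(t):=\EE Z_M(t)/n$. Write $R:=M+s$. Given a family of cells, a \emph{witness} for $x$ is a set $U\ni x$ with $M\le|U|\le R$ that is connected by the cells it contains. Adding cells one at a time shows that the component of $x$ has at least $M$ nodes exactly when $x$ has a witness. We establish three claims.

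\begin{claim}\label{cl_sub}
For all sufficiently small $t>0$, the expected size of the cluster of node $1$ at resolution $t\delta_n$ is bounded in $n$.
\end{claim}
\begin{proof}
Consider $G_{K_0t\delta_n}(N_n)$, whose link probability $p$ satisfies $np^\sigma\le(K_0t)^\sigma$. Let $y\ne1$ belong to the cluster of node $1$. Choose a shortest sequence of consecutively overlapping $t\delta_n$-cells $Y_1,\dots,Y_l$ with $1\in Y_1$ and $y\in Y_l$. Put $Y_0=W_0=\{1\}$ and $W_i=Y_i\setminus Y_{i-1}$.

By minimality, $Y_i\cap Y_j=\emptyset$ when $|i-j|\ge2$, the sets $W_i$ are nonempty and disjoint, and $y\in W_l$. It follows that $\emptyset\ne Y_i\cap Y_{i-1}\subseteq W_{i-1}$. By \eqref{eq_cells} and Theorem~\ref{thm_cohesive} with $S=Y_i\cap Y_{i-1}$, at least $\sigma|W_i|$ links lie in $W_{i-1}\cup W_i$ and have an end in $W_i$.

For fixed sets $W_1,\dots,W_l$, these $l$ events concern disjoint collections of at most $3s^2$ ordered pairs each. They are thus independent, and the $i$th has probability at most $2^{3s^2}p^{\sigma|W_i|}$. The expected number of sequences $W_1,\dots,W_l$ for which they all hold is at most $\kappa^l$, where
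\[
 \kappa:=2^{3s^2}\sum_{v=1}^s(K_0t)^{\sigma v}.
\]
For small $t$ we have $\kappa<1$, and the expected cluster size is at most $1+s\sum_{l\ge1}\kappa^l$.
\end{proof}

\begin{claim}\label{cl_var}
For fixed $t$ and $M$, $Z_M(t)/n-F_{n,M}(t)\to0$ in probability.
\end{claim}
\begin{proof}
Let $E_x$ be the event that $x$ has a witness for the family of $t\delta_n$-cells. By symmetry and Chebyshev's inequality, it suffices to prove $\PP(E_1\cap E_2)\le\PP(E_1)\PP(E_2)+o(1)$.

Suppose that nodes $1$ and $2$ have overlapping witnesses. Their union has $v\le2R$ nodes and is $k$-cohesive in $G_{K_0t\delta_n}(N_n)$, so it spans at least $\sigma(v-1)$ links there. This has probability $\sum_{v\le2R}O(n^{v-2}\delta_n^{\sigma(v-1)})=O(1/n)$.

For disjoint witnesses, fix an ordering of the sets containing node $1$. Let $B_U$ be the event that $U$ is the first witness for node $1$, and let $E_2^U$ be the event that node $2$ has a witness disjoint from $U$. Whether a set is a witness depends only on the dissimilarities inside it, and a witness remains one when they decrease. Condition on the dissimilarities inside $U$. As events in the remaining variables, $B_U$ is increasing and $E_2^U$ is decreasing, and $E_2^U$ does not depend on the conditioning. Harris's inequality gives $\PP(B_U\cap E_2^U)\le\PP(B_U)\PP(E_2)$. Summing over $U$ finishes the proof.
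\end{proof}

\begin{claim}\label{cl_conv}
For $0<t<t'$ and fixed $M$, $\limsup_nF_{n,M}(t)\le\liminf_nF_{n,M}(t')$.
\end{claim}
\begin{proof}
Take $K$ from Proposition~\ref{prop_order}(ii) for $m=s$ and $1+\varepsilon=t'/t$, and put $b=Kt$. Call $Y$ a \emph{truncated cell} if $2\le|Y|\le s$ and $h_{b\delta_n}(Y)\le t'\delta_n$. Every $t\delta_n$-cell is a truncated cell, and every truncated cell is a $t'\delta_n$-cell. Let $E$ be the event that node $1$ has a witness for the truncated cells. It suffices to show that $\PP(E)$ converges. We work in $D:=G_{b\delta_n}(N_n)$, whose link probability is $p\sim b\delta_n$.

\smallskip\noindent\emph{A neighborhood that determines $E$.}
For disjoint sets $S\neq\emptyset$ and $W$, let $e(W|S)$ count the links of $D$ inside $S\cup W$ that have an end in $W$. Put
\[
 \rho(W|S):=\sigma|W|-e(W|S).
\]
This quantity does not increase when $S$ grows, and $\rho(W\cup W'|S)=\rho(W|S)+\rho(W'|S\cup W)$ for disjoint $S,W,W'$. Fix $S$ and a bound on $|W|$. Since $np^\sigma$ converges, a first moment count gives
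\begin{equation}\label{eq_moment}
 \EE\,\#\{W:\rho(W|S)\le0\}=O(1),\qquad\EE\,\#\{W:\rho(W|S)<0\}=o(1).
\end{equation}
These counts are independent of the links inside $S$.

Call $W$ an \emph{extension} of $S$ if $1\le|W|\le R$ and $\rho(W|S)\le0$. Call it \emph{primitive} if no proper subset is an extension of $S$. If $W$ is a primitive extension of $S$, $S\subseteq S'$, and $W\not\subseteq S'$, then
\begin{equation}\label{eq_prim}
 \rho(W\setminus S'|S')\le\rho(W|S)-\rho(W\cap S'|S)\le0 ,
\end{equation}
and the last inequality is strict if $W\cap S'\ne\emptyset$.

Put $S_0=\{1\}$, and let $S_{i+1}$ be the union of $S_i$ and all its primitive extensions. Let $U$ be a witness for node $1$. By Proposition~\ref{prop_order}(iii), $U$ induces a $k$-cohesive subdigraph of $D$. If $U\not\subseteq S_i$, then Theorem~\ref{thm_cohesive} with $S=U\cap S_i$ shows that $U\setminus S_i$ is an extension of $S_i$. It contains a primitive one, so $S_{i+1}$ contains a new node of $U$. Hence $U\subseteq S_R$.

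Define the \emph{type} to be the isomorphism class of the induced digraph $D[S_R]$ together with its layers $S_0\subseteq\dots\subseteq S_R$. By (A4), the event $E$ is determined by the type and the values $A/\delta_n$ on its links, through a rule that does not depend on $n$. Given $D$, these values are independent, and their common law converges in total variation to the uniform law on $[0,b]$. It therefore suffices to show that $|S_R|$ is tight and that the probability of each type converges.

\smallskip\noindent\emph{Tightness.}
Adding primitive extensions one at a time and using \eqref{eq_prim} gives $\rho(S_i\setminus S_0|S_0)\le0$. If $|S_i|\le r$, then distinct primitive extensions $W$ of $S_i$ give distinct sets $W'=(S_i\setminus S_0)\cup W$ with $|W'|\le r+R$ and $\rho(W'|S_0)\le0$. By \eqref{eq_moment}, the number of such sets has bounded expectation. Thus tightness of $|S_i|$ implies tightness of $|S_{i+1}|$.

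\smallskip\noindent\emph{The probability of a type.}
Fix a type that can occur, represented by a digraph $\Gamma$ with layers $V_0\subseteq\dots\subseteq V_R$. Whether $W$ is a primitive extension of $S$ depends only on the links inside $S\cup W$. Running the construction inside $\Gamma$ therefore produces exactly these layers.

Let $\Gamma$ have $v+1$ nodes and $f$ links. We have just seen that $f\ge\sigma v$. If $f>\sigma v$, the type has probability $o(1)$ by \eqref{eq_moment}. Suppose that $f=\sigma v$, and place $\Gamma$ on a subset of $\{1,\dots,n\}$ with $V_0=\{1\}$. The probability of the type is
\begin{equation}\label{eq_type}
 (1+o(1))\,\frac{n^vp^f}{|\mathrm{Aut}|}\,Q_n ,
\end{equation}
where $\mathrm{Aut}$ is the group of automorphisms of $\Gamma$ that preserve the layers, and $Q_n$ is the probability, given $D[V_R]=\Gamma$, that no $V_i$ with $i<R$ has a primitive extension $W\not\subseteq V_R$. Since $n^vp^f\to b^f$, only $Q_n$ remains to be examined.

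A primitive extension of some $V_i$ that meets both $V_R$ and its complement gives $\rho(W\setminus V_R|V_R)<0$ by \eqref{eq_prim}. This has conditional probability $o(1)$ by \eqref{eq_moment}. Put $V:=V_{R-1}$. An extension of some $V_i$, $i<R$, that is disjoint from $V_R$ is an extension of $V$, and so contains a primitive extension of $V$. Hence $Q_n$ differs by $o(1)$ from the probability that $V$ has no extension disjoint from $V_R$. This last event is independent of $D[V_R]$.

Define a \emph{pattern} to be a pair $(W,F)$ with the following properties. The set $W$ is disjoint from $V_R$ and $1\le|W|\le R$. The set $F$ consists of exactly $\sigma|W|$ potential links inside $V\cup W$, each with an end in $W$. For every nonempty proper subset $W'\subset W$, fewer than $\sigma|W'|$ members of $F$ lie inside $V\cup W'$. If the links of a pattern are present, then $W$ is an extension of $V$. Conversely, a primitive extension disjoint from $V_R$ with $\rho=0$ gives a pattern that is present, and by \eqref{eq_moment} whp there is no extension with $\rho<0$. Thus $Q_n=\PP(\text{no pattern is present})+o(1)$.

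We apply \eqref{eq_janson} to the patterns. They have finitely many shapes, and $n^{|W|}p^{|F|}$ converges for each shape, so $\mu$ converges to a finite limit $\mu_\infty$. Let $(W_1,F_1)$ and $(W_2,F_2)$ be distinct patterns with a common link. Then $W':=W_1\cap W_2$ is nonempty, and $|F_1\cap F_2|<\sigma|W'|$. This follows from the definition if $W'$ is a proper subset of $W_1$ or $W_2$, and from $F_1\ne F_2$ otherwise. Hence $|F_1\cup F_2|>\sigma|W_1\cup W_2|$, and $\Delta=o(1)$. Since $p\to0$, both bounds in \eqref{eq_janson} tend to $e^{-\mu_\infty}$. So $Q_n$ converges, and with it \eqref{eq_type}.
\end{proof}

We return to the main proof. Define
\[
 \theta_0(t):=\inf_{M\ge2}\ \limsup_nF_{n,M}(t),\qquad\theta(t):=\lim_{t'\downarrow t}\theta_0(t').
\]
Both functions are nondecreasing and $\theta$ is right continuous. At a continuity point of $\theta$, the function $\theta_0$ is continuous and equals $\theta$. By Claim~\ref{cl_sub} and Markov's inequality, $\theta$ vanishes near $0$.

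\smallskip\noindent\emph{Proof of (a).}
Fix a continuity point $t$ and $\eta>0$. Choose $M$ with $\limsup_nF_{n,M}(t)\le\theta(t)+\eta$. Since $L_1+L_2\le Z_M(t)+2M$, Claim~\ref{cl_var} gives
\begin{equation}\label{eq_upper}
 L_1+L_2\le(\theta(t)+2\eta)n\quad\text{whp.}
\end{equation}
For the lower bound, choose $t'<t''<t$ with $\theta_0(t')\ge\theta(t)-\eta$, and put $\varepsilon=1-t''/t$. We may realize the dissimilarities of $N_n$ as
\[
 A=\min\big(A'/(1-\varepsilon),\ A''/\varepsilon\big),
\]
where $A'$ and $A''$ are independent copies of $A$. By (A2) and (A4), each cluster of $A'$ at resolution $t''\delta_n$ lies in a cluster of $A$ at resolution $t\delta_n$. Let $\mathcal{B}$ be the family of those clusters of $A'$ that have at least $M'$ nodes, so that $|\mathcal{B}|\le n/M'$. For every fixed $M'$, Claims~\ref{cl_var} and~\ref{cl_conv} show that $\mathcal{B}$ covers at least $(\theta(t)-2\eta)n$ nodes whp.

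The pairs with $A''\le\varepsilon t\delta_n/\gamma_k$ form a digraph $D(n,p)$ independent of $\mathcal{B}$. For large $n$ we have $p\ge c\delta_n$, where $c=\varepsilon t/(2\gamma_k)$. By Proposition~\ref{prop_order}(i), each of its $k$-loops lies in a cluster of $A$ at resolution $t\delta_n$. Choose $M'$ with $(\log2)/M'<\eta^2c^k/k!$. Lemma~\ref{lem_join} with $\Gamma=C_k$ then gives $L_1\ge(\theta(t)-5\eta)n$ whp. Together with \eqref{eq_upper}, this proves (a).

To see that $\theta(t)\to1$ as $t\to\infty$, apply Lemma~\ref{lem_join} to the singletons and the $k$-loops of $G_{t\delta_n/\gamma_k}(N_n)$. For each $\eta>0$ and all large $t$, it gives $L_1\ge(1-3\eta)n$ whp. By (a), $\theta(t)\ge1-3\eta$ at all large continuity points.

\smallskip\noindent\emph{Proof of (b).}
Fix continuity points $t_1<\dots<t_l$. The law of $u_n$ is invariant under permutations, so we may replace $1,\dots,r$ by a uniform sample of $r$ distinct nodes. When $\theta(t_j)>0$, let $X_j$ be a largest cluster at resolution $t_j\delta_n$. Otherwise let $X_j=\emptyset$. By (a), $|X_j|/n\to\theta(t_j)$ and every other cluster at that resolution has sublinear size. It follows that whp $X_1\subseteq\dots\subseteq X_l$, and that whp two sampled nodes are clustered at resolution $t_j\delta_n$ exactly when both belong to $X_j$. The indicators that the $i$th sampled node lies in $X_j$ converge jointly to the indicators of $T_i\le t_j$. Since continuity points are dense, (b) follows.
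\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_small}]
Let $j\le k$ be finite. Suppose that $n^{1-1/j}\delta'_n\to\infty$ along a subsequence. By Proposition~\ref{prop_order}(i), Lemma~\ref{lem_join}, and symmetry, node $1$ then lies whp in a cluster with more than $n/2$ nodes, contrary to the hypothesis. Hence $\delta'_n=O(n^{-1+1/j})$ for every finite $j\le k$.

Suppose that the cluster $Y$ of node $1$ has between $2$ and $m$ nodes. By (A3), $h(Y)\le\delta'_n$. By Theorem~\ref{thm_sandwich}, node $1$ lies on a loop of $G_{\delta'_n}(N_n)$ with at most $m$ links. This has probability at most $\sum_{i=2}^mn^{i-1}(\delta'_n)^i$. If $k=\infty$, the bound above with $j=m+1$ makes this sum tend to zero. Hence $k<\infty$.

By Proposition~\ref{prop_order}(ii) and (iii), there is $K$, depending only on $\HH$ and $m$, such that $G_{K\delta'_n}(Y)$ is $k$-cohesive. By Theorem~\ref{thm_cohesive}, such a set $Y$ exists with probability $O\big(\sum_{v=1}^{m-1}(n(\delta'_n)^{k/(k-1)})^v\big)$. Therefore $n(\delta'_n)^{k/(k-1)}$ is bounded away from zero, which is the required lower bound on $\delta'_n$.
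\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_alt}]
In each case, let $a$ denote the claimed exponent and note that $a>1/2$. For small fixed $\varepsilon>0$, we show that whp nodes $1$ and $2$ are separated at resolution $n^{-a-\varepsilon}$ and clustered at resolution $n^{-a+\varepsilon}$. By symmetry, the latter holds whenever the largest cluster contains all but a vanishing fraction of the nodes.

\smallskip\noindent\emph{Without excisiveness.}
Condition \eqref{eq_twins} is symmetric in $x,y$ and is preserved by dissimilarity-reducing maps, which gives (A2). It implies that $x$ and $y$ reach each other in $G_\delta(N)$, and it holds for a $2$-loop with $z=z'=x$. This gives (A1). The output is obtained from dissimilarities by taking maxima and minima, which gives (A4) and (A5). Axiom (A6) holds with $s=4$.

Suppose that \eqref{eq_twins} holds with $x=1\ne y$. If $z=z'$ or $1\in\{z,z'\}$, then node $1$ lies on a $2$-loop. Otherwise, either $y\in\{z,z'\}$ and there are four links on three nodes, or there are five links on four nodes. So node $1$ fails to be a singleton with probability at most $n\delta^2+2n^2\delta^4+n^3\delta^5$. This tends to zero at $\delta=n^{-3/5-\varepsilon}$.

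For the other direction, apply Lemma~\ref{lem_join} to the digraph with four nodes and five links described by \eqref{eq_twins}, with marks $x,y$. Its proper subdigraphs on $2$, $3$, and $4$ nodes have at most $1$, $3$, and $4$ links, so the hypothesis holds with $a=3/5$.

\smallskip\noindent\emph{Without scale preservation.}
Both $\ell$ and $d$ are $1$-Lipschitz gauges, and $\min(x,x^q)$ is increasing, $q$-Lipschitz, and at most $x$. The axioms follow from Proposition~\ref{prop_gauge}.

For $\delta<1$, a set of two or three nodes has gauge at most $\delta$ exactly when $\ell\le\delta$ and $d\le\delta^{1/q}$. If node $1$ lies in such a set, then it lies on a $2$-loop of $G_\delta(N_n)$, or on a $3$-loop of $G_\delta(N_n)$ whose reverse dissimilarities are at most $\delta^{1/q}$. This has probability at most $n\delta^2+n^2\delta^{3+3/q}$, which tends to zero at $\delta=n^{-a-\varepsilon}$.

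At $\delta=n^{-a+\varepsilon}$, consider the digraph of pairs with $A(x,y)\le\delta$ and $A(y,x)\le\delta^{1/q}$. Its $3$-loops have gauge at most $\delta$. Different unordered pairs are independent. Each link has probability $p\sim\delta^{1+1/q}$, and the two links of a pair are both present with probability at least $p^2$. So each of the events ``a given link'', ``both links'', and ``at least one link'' is at least as likely as in $D(n,p/2)$. The digraph therefore stochastically dominates $D(n,p/2)$. Since $pn^{2/3}\to\infty$, Lemma~\ref{lem_join} applies with $\Gamma=C_3$.

\smallskip\noindent\emph{Without stability.}
The axioms follow from Proposition~\ref{prop_gauge}. Suppose that node $1$ lies in a set $Y$ of gauge at most $\delta$. Since $\ell\le d$, we have $\ell(Y)\le\delta$. So node $1$ lies on a $2$-loop of $G_\delta(N_n)$, or on a $3$-loop $1\to x\to y\to1$ whose links have dissimilarity at most
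\[
 \ell(Y)\le\big(\delta A(x,1)^{-w}\big)^{1/(1-w)}.
\]
The variable $A(x,1)$ is independent of these three links. The probability is therefore at most
\[
 n\delta^2+n^2\delta^{3/(1-w)}\,\EE\big[A(2,1)^{-3w/(1-w)}\big].
\]
The expectation is finite because $w<1/4$, so this tends to zero at $\delta=n^{-a-\varepsilon}$.

On the other hand, whp all dissimilarities are at most $3\log n$. Every $3$-loop whose links have dissimilarity at most $n^{-2/3}\log n$ then has gauge $O(n^{-a}\log n)$, and Lemma~\ref{lem_join} applies.

\smallskip\noindent\emph{Without locality.}
A graph map to a thin digraph is constant on each $2$-loop, and digraphs with at most one link are thin. So the proposed gauge is positive and finite, and it has the required value on two-node networks. It does not increase under surjective dissimilarity-reducing maps, because graph maps compose. It is homogeneous and $1$-Lipschitz, being the threshold for a property of $G_\delta(Y)$ that is preserved by adding links. Proposition~\ref{prop_gauge} gives (A1)--(A5).

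Let $D=G_\delta(N_n)$ with $\delta=n^{-a}$, so that its link probability is $p\le n^{-a}$. Starting from singletons, repeatedly merge two classes that are joined by links in both directions, until no such pair remains. By induction, a class with $m$ nodes spans at least $2(m-1)$ links. The first class to reach size $r$, if there is one, has $r\le m<2r$ nodes. The expected number of sets of such a size spanning $2(m-1)$ links is $O(n^{1-(2a-1)(r-1)})=o(1)$. So whp all classes have fewer than $r$ nodes. The quotient digraph $Q$ on the final classes has no $2$-loop.

A binomial variable of mean at most $\mu$ exceeds $x\ge\mu$ with probability at most $(e\mu/x)^x$. Hence the probability that, for some $m$, a set of $m$ nodes spans more than $6m^{2-a}$ links of $D$ is at most
\[
 \sum_{m=1}^n\Big(\frac{en}m\Big)^m\Big(\frac e6\Big(\frac mn\Big)^a\Big)^{6m^{2-a}}
 \le\sum_{m=1}^n\Big(\frac12\Big(\frac mn\Big)^2\Big)^m=o(1),
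\]
where we used $m^{2-a}\ge m$ and $6a>3$. Thus whp any $m$ nodes of $Q$ span at most $6(rm)^{2-a}\le6r^2m^{2-a}$ links, and $Q$ is thin. The quotient map is then constant on every set of gauge at most $\delta$. All clusters have fewer than $r$ nodes, and by symmetry nodes $1$ and $2$ are separated whp.

Finally, let $D=G_\delta(N_n)$ with $\delta=n^{-a+\varepsilon}$, so that $p\sim\delta$. We show that whp $D$ has no nonconstant graph map $f$ to a thin digraph $Q$, so that the whole network is one cluster. We may restrict $Q$ to the image of $f$ and label its nodes by a subset of $\{1,\dots,n\}$. There are then $\exp(O(n^{2-a}\log n))$ possible pairs $(f,Q)$.

Suppose that every fiber of $f$ has at most $n/2$ nodes. At least $n^2/4$ unordered pairs have distinct images. As $Q$ has no $2$-loop, each of these pairs must lack a link in a direction determined by $(f,Q)$. This has probability at most $e^{-pn^2/4}$, and the union bound over $(f,Q)$ tends to zero.

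Suppose instead that some fiber has more than $n/2$ nodes, and let $U\ne\emptyset$ be its complement. Each node of $U$ has no link to this fiber or no link from it. For fixed $U$, this has probability at most $(2e^{-pn/2})^{|U|}$. The sum over $U$ is at most $(1+2e^{-pn/2})^n-1=o(1)$.
\end{proof}

\end{document}
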